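# Tight Inapproximability of Single-Flow Transmission in Peak Power Constrained Cooperative Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies minimum-energy delivery of a single packet through an $n$-node cooperative wireless network. Relays decode and forward, receivers accumulate energy within a slot but not across slots, and all transmitters have the same peak power limit. Without that limit, a simple path is known to be optimal. We prove that with the limit the problem is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$, even with no deadline and symmetric gains from $\{0,\frac12,1\}$. The exponent is optimal: we give a polynomial-time $(n-1)$-approximation that meets any feasible deadline. For nodes in the plane with any fixed path-loss exponent $\alpha>2$, we prove NP-hardness within $n^{1/2-\epsilon}$. This exponent is also optimal when the density is bounded, there is no deadline, and the algorithm may exceed the peak limit by 10%. The reductions are deterministic and do not use the PCP theorem. They also give $n^{1-\epsilon}$ NP-hardness for minimum-weight satisfying assignments of monotone circuits with $n$ gates, and for target set selection.

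## I. Introduction

Several radios that hold the same packet can transmit it together and reach a receiver that none of them could reach alone. Such cooperation has been studied both as a way to save energy and as a way to extend range [1]–[6]. It also complicates routing, because a node may be worth informing only for the help it can give to some later transmission.

Baghaie, Hochbaum and Krishnamachari [1] studied the complexity of this problem in a time-slotted, memoryless model with energy accumulation (EA). For many flows they obtained $n^{1/7-\epsilon}$ inapproximability by encoding graph coloring in the interference. For one flow they showed that a simple path is optimal and can be found in polynomial time (see also [2]). Neither result measures the difficulty of cooperation itself: the reduction uses no cooperation, and in the single-flow case cooperation never helps.

The simple-path argument moves all the power of a cooperating group to the member with the best channel. A real radio has a peak power limit, which can forbid this. We add such a limit to the model of [1] and keep only one flow, so that there is no interference.

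Related problems have considerably weaker hardness results. Unicast with accumulation across slots is NP-hard [6], as is cooperative broadcast [4]. Memoryless delay-constrained broadcast is $o(\log n)$ inapproximable [2].

Our problem is closely tied to finding a minimum-weight satisfying assignment of a monotone circuit [7]. The strongest NP-hardness factor known to us for that problem is $2^{(\log n)^{1-o(1)}}$ [8]. Umans [9] obtained polynomial factors for a variant in which the circuit accepts a monotone set but need not be built from monotone gates. Marx [10] ruled out fixed-parameter approximation, under a parameterized complexity assumption. For the related target set selection problem, Chen [11] proved hardness within $2^{\log^{1-\epsilon}n}$ unless NP has quasi-polynomial algorithms. Charikar, Naamad and Wirth [12] obtained $n^{1/2-\epsilon}$ under the planted dense subgraph conjecture.

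The main contribution of this paper is to determine the approximability of peak-limited cooperative unicast, assuming only $P\neq NP$:

- For general gains, the best polynomial-time ratio has exponent exactly $1$ (Theorems 4.1 and 5.1).
- In the plane with $\alpha>2$, the exponent is at least $1/2$. It equals $1/2$ for bounded density, no deadline and a 10% allowance on peak power (Theorems 4.2 and 6.1).
- The monotone circuit problem and target set selection are both $n^{1-\epsilon}$ inapproximable (Lemma 4.3 and Theorem 4.3).

The proof borrows the encoding of a witness by its neighborhood in an expanding graph from Umans [9], and fingerprinting from Karp and Rabin [14]. Self-composition of monotone formulas appears in [7], and shrinking a product construction with expanding graphs is familiar from clique hardness [15]. The new steps are a way to decode the witness using monotone gates only, and a composition whose size is nearly linear in the gap it creates.

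Section II formulates the problem. Section III treats a special class of networks that behave like circuits. Section IV proves the inapproximability results. Section V derives lower and upper bounds that give the matching algorithm, Section VI gives the algorithm for the plane, and Section VII concludes.

## II. Problem Formulation

A network has $n$ nodes, a source $s$, a destination $d$, channel gains $h_{ij}\ge0$ and a deadline $T$. We scale powers and gains so that the peak limit and the received power needed for decoding both equal $1$. A node that holds the packet is called *informed*.

Let $p_{it}$ be the power of node $i$ in slot $t$, and let $x_{it}$ indicate that $i$ is informed at the start of that slot. The problem is

$$
\begin{array}{lll}
\min & \sum_{t=1}^{T}\sum_{i=1}^{n}p_{it} &\\[2pt]
\text{s.t.} & 1.\ \ 0\le p_{it}\le x_{it}, & \forall i,t\\
& 2.\ \ x_{j,t+1}\le x_{jt}+\sum_{i\ne j}h_{ij}p_{it}, & \forall j,t\\
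& 3.\ \ x_{s1}=1,\quad x_{i1}=0, & \forall i\ne s\\
& 4.\ \ x_{d,T+1}=1, &\\
& 5.\ \ x_{it}\in\{0,1\}, & \forall i,t.
\end{array}
\tag{1}
$$

The constraints say the following:

1. Only informed nodes transmit, and they respect the peak limit.
2. A node becomes informed only by receiving total power at least $1$ in a single slot.
3. Initially only the source is informed.
4. The destination is informed by the deadline.
5. Decoding is all or nothing.

We call this problem PCUE, for peak-limited cooperative unicast with energy accumulation, and denote its value by $OPT$. Slots in which no new node decodes can be deleted. We may therefore assume $T\le n$, and $T=n$ amounts to having no deadline.

A *network in the plane* has its nodes at distinct rational points of $\mathbb R^2$, with

$$h_{ij}=\min\{1,\operatorname{dist}(i,j)^{-\alpha}\}.$$

Its *density* is the largest number of nodes in a unit square.

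## III. Special Case of Circuit Networks

In this section we show that a peak-limited network can imitate a monotone circuit.

A *monotone circuit* is an acyclic circuit of inputs and two-input AND and OR gates, with one output gate. Inputs count as gates. A *certificate* is a set $Q$ of gates that contains:

- the output gate;
- both predecessors of every AND gate in $Q$;
- at least one predecessor of every OR gate in $Q$.

Setting the inputs of a certificate to $1$ satisfies the circuit. Conversely, the gates that are true under a satisfying assignment form a certificate. Let $\mu(C)$ be the smallest size of a certificate of $C$.

Given $C$ with $S$ gates, build a network with a source $s$ and one node per gate. The destination is the output gate. A *buffer from $u$ to $v$* is an additional node with gain $1$ to $u$ and gain $\frac12$ to $v$. We install:

- one buffer for each wire entering an AND gate;
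- two buffers for each wire entering an OR gate;
- two buffers from $s$ to each input.

All gains are symmetric, and those not specified are zero. The number of nodes satisfies $S<n\le5S+1$.

**Theorem 3.1.** *This network has a schedule with energy at most $4\mu(C)$ and at most $2\mu(C)$ slots. Every schedule that informs the destination, of any length, uses energy at least $2\mu(C)$.*

*Proof.* Process a smallest certificate in topological order. For a gate $v$, the required predecessors (or $s$, if $v$ is an input) transmit at power $1$ in one slot. This informs two buffers into $v$. These transmit at power $1$ in the next slot and inform $v$. The cost is at most $4$ per gate.

For the lower bound, a buffer from $u$ to $v$ receives at most $\frac12$ from $v$, so it can become informed only after $u$ is. Hence, in the slot in which a gate $v$ first decodes, none of its outgoing buffers can transmit. Its incoming buffers must then use total power at least $2$, so at least two of them are informed. For an AND gate this means that both predecessors are informed, and for an OR gate that at least one is.

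The informed gates therefore form a certificate. Different gates have disjoint sets of incoming buffers, so each accounts for at least $2$ units of energy. ∎

## IV. Inapproximability Results

By Theorem 3.1, PCUE is, up to a constant factor, at least as hard to approximate as $\mu(C)$. We begin with this sub-problem. Besides the NP-completeness of 3SAT, we need one published result.

**Lemma 4.1** (Guruswami, Umans and Vadhan [13]). *Fix $\beta>0$. For all integers $2\le K\le U$ there is a map $\Gamma$ from $[U]$ to subsets of $[m]$, each of size at most $D$, where*

$$D=O\big((\log U\,\log K)^{1+1/\beta}\big),\qquad m\le D^2K^{1+\beta}.$$

*It is computable in time polynomial in $\log U$. Writing $\Gamma(A)=\bigcup_{a\in A}\Gamma(a)$, it satisfies*

$$|\Gamma(A)|\ge2\min\{|A|,K\}\quad\text{for all }A\subseteq[U].\tag{2}$$

This is their explicit unbalanced expander with error parameter $\frac12$, with the right side repeated four times to ensure the factor $2$. We call $\Gamma$ a *$K$-expander*. Note that (2) implies $m\ge2K$.

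### A. General gains

Let $\varphi$ be a 3-CNF formula with $N$ variables and at most $N$ clauses. Adding unused variables lets us assume that $N$ exceeds any given constant. We identify an assignment to a circuit's inputs with the set of inputs equal to $1$.

**Lemma 4.2.** *Fix an integer $c\ge7$ and let $K=N^c$. In polynomial time one can construct a monotone circuit $B$, with $m\ge K$ inputs, such that:*

1. *if $\varphi$ is satisfiable, $B$ accepts a set of at most $N^4$ inputs;*
2. *if $\varphi$ is unsatisfiable, every set accepted by $B$ has at least $K$ inputs.*

*Proof.* Let $\Gamma$ be a $K$-expander, with $\beta=1$, on the nonempty binary strings of length at most $N$. For large $N$ it has $D\le N^3$ and $m\le N^6K^2$. The inputs of $B$ are the elements of $[m]$.

Given $I\subseteq[m]$, say that a string $u$ *passes* if $\Gamma(u)\subseteq I$ and, when $u$ has length $N$, it also satisfies $\varphi$. Let $\mathcal L_j$ be the set of strings of length $j$ all of whose nonempty prefixes pass. The circuit builds these lists in hash tables. A collision may cause a false acceptance but never a false rejection, so we can take the AND over all hash functions.

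*Registers.* A register is a vector of $2N+1$ bits. It has an occupancy bit and one bit for each pair $(i,b)\in[N]\times\{0,1\}$. A string $u$ of length $j$ is represented by the register $\langle u\rangle$ whose ones are the occupancy bit and the bits $(i,u_i)$ for $i\le j$.

Let $E_{j,b}$ be the map that overwrites bit $(j,b)$ with the occupancy bit. It is monotone and fixes the zero register. It sends $\langle u\rangle$ to $\langle ub\rangle$ when $u$ has length $j-1$.

*Filters.* For each $j$ there is a polynomial-size monotone circuit $F_j(\mathbf r,I)$ such that, for $u$ of length $j$,

$$F_j(\langle u\rangle,I)=1\iff u\text{ passes}.$$

To see this, write the condition $\Gamma(u)\subseteq I$ as

$$\bigwedge_{z\in[m]}\big([z\in I]\vee[z\notin\Gamma(u)]\big).$$

The predicates $[z\notin\Gamma(u)]$ and $\varphi(u)$ depend only on $u$ and have efficiently constructible Boolean circuits. Push the negations in those circuits down to the bits of $u$. The register supplies each bit together with its complement, so no negation remains. Constants are allowed for now.

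Define $G_j(\mathbf r)$ by taking the AND of every bit of $\mathbf r$ with $F_j(\mathbf r,I)$.

*Tables.* Let $q$ be a prime with $K^2N<q\le2K^2N$. For a key $\kappa\in\mathbb F_q$, put $H_\kappa(u)=\sum_i u_i\kappa^i$. For each key the circuit has registers $\mathbf r_{j,a}$, where $0\le j\le N$ and $a\in\mathbb F_q$. The register $\mathbf r_{0,0}$ represents the empty string, the other $\mathbf r_{0,a}$ are zero, and

$$\mathbf r_{j,a}=\bigvee_{b\in\{0,1\}}G_j\Big(E_{j,b}\big(\mathbf r_{j-1,\;a-b\kappa^j}\big)\Big),\tag{3}$$

with the OR taken bit by bit. A key *accepts* if some $\mathbf r_{N,a}$ has occupancy bit $1$. The circuit $B$ accepts if every key accepts, or if $I=[m]$. Its size is polynomial in $N$.

*Satisfiable case.* Let $w$ satisfy $\varphi$, let $w_{\le j}$ be its prefix of length $j$, and take $I=\bigcup_{j=1}^N\Gamma(w_{\le j})$. Then $|I|\le N^4$, and every nonempty prefix of $w$ passes. All the maps in (3) are monotone, so induction on $j$ gives

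$$\mathbf r_{j,H_\kappa(w_{\le j})}\ge\langle w_{\le j}\rangle$$

bit by bit, for every key. Thus every key accepts.

*Unsatisfiable case.* Suppose $|I|<K$. By (2), fewer than $K$ strings pass. Two distinct strings of equal length collide for at most $N$ keys, since their hashes differ by a nonzero polynomial of degree at most $N$. As $q>K^2N$, some key $\kappa$ makes $H_\kappa$ injective on every $\mathcal L_j$.

For this key we claim that $\mathbf r_{j,a}=\langle u\rangle$ if some $u\in\mathcal L_j$ has hash $a$, and that $\mathbf r_{j,a}=0$ otherwise. This holds for $j=0$. If it holds for $j-1$, the nonzero terms in (3) are exactly the registers $\langle ub\rangle$ with $ub\in\mathcal L_j$ and $H_\kappa(ub)=a$. There is at most one such term, which proves the claim.

Since $\varphi$ is unsatisfiable, $\mathcal L_N$ is empty. This key rejects, and $I\ne[m]$, so $B$ rejects.

The same argument shows that $B$ rejects $I=\emptyset$ for every formula, because then no string passes. It always accepts $[m]$. So $B$ is not a constant function, and its constants can be eliminated. ∎

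The gap in Lemma 4.2 is small compared with the size of $B$, and it counts only inputs. We fix both defects by composing $B$ with itself, using expanders to let the copies share their sub-circuits.

**Lemma 4.3.** *For every $\delta>0$ one can construct from $\varphi$, in polynomial time, a monotone circuit $C$ with $S\ge N$ gates such that:*

1. *if $\varphi$ is satisfiable, $\mu(C)\le S^\delta$;*
2. *if $\varphi$ is unsatisfiable, every certificate of $C$ contains at least $S^{1-\delta}$ inputs.*

*In particular, the minimum weight of a satisfying assignment is NP-hard to approximate within $S^{1-\epsilon}$ for every $\epsilon>0$.*

*Proof.* Fix an integer $c\ge\max\{7,6/\delta\}$ and take $B$, $m$ and $K=N^c$ from Lemma 4.2. A *block* is a copy of $B$ in which each input is replaced by a tree of AND gates with at most $N$ leaves. A block has at most $N^{b_0}$ gates, for an integer $b_0$ depending only on $c$. Set

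$$\ell=b_0+3,\qquad W=K^\ell,$$

so that $N^\ell=W^{1/c}$.

We define sets $\mathcal T_0,\dots,\mathcal T_\ell$, whose elements are called *tags*. The set $\mathcal T_0$ has one element. Given $\mathcal T_i$, let $\Lambda_i$ be a $K^{i+1}$-expander on $\mathcal T_i\times[m]$ with $\beta=1/c$, and let $\mathcal T_{i+1}$ be its right side.

Inductively $|\mathcal T_i|\ge K^i$, so Lemma 4.1 applies. These domains have size polynomial in $N$, so the degrees are polylogarithmic and hence at most $N$. Therefore

$$K^i\le|\mathcal T_i|\le N^2K^{i(1+1/c)}.\tag{4}$$

Each tag is a gate of $C$. The tags in $\mathcal T_\ell$ are the inputs. For $i<\ell$, a tag $\tau\in\mathcal T_i$ is the output of its own block, in which input $z$ of $B$ is replaced by the AND of the tags in $\Lambda_i(\tau,z)$. The single tag in $\mathcal T_0$ is the output of $C$. By (4),

$$W\le S\le(\ell+1)N^{b_0+2}\,W^{1+1/c}\le W^{1+2/c}.\tag{5}$$

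Suppose $\varphi$ is satisfiable, and let $B$ accept $I$ with $|I|\le N^4$. Starting from the output, certify each required tag using the inputs $I$ of its block. Each tag then requires at most $N^5$ tags of the next layer. Hence

$$\mu(C)\le(\ell+1)N^{5\ell+b_0}\le N^{6\ell}=W^{6/c}\le S^\delta.$$

Suppose $\varphi$ is unsatisfiable. Let $Q$ be a certificate and put $n_i=|Q\cap\mathcal T_i|$. For $\tau\in Q\cap\mathcal T_i$ with $i<\ell$, consider the set of $z$ whose AND tree in the block of $\tau$ has its root in $Q$. This set is accepted by $B$, so it has at least $K$ elements. Thus at least $Kn_i$ pairs $(\tau,z)$ satisfy $\Lambda_i(\tau,z)\subseteq Q$. By (2),

$$n_{i+1}\ge K\min\{n_i,K^i\}.\tag{6}$$

Since $n_0=1$, we obtain $n_\ell\ge W$. By (5), $W\ge S^{1-2/c}\ge S^{1-\delta}$. ∎

**Theorem 4.1.** *For every $0<\epsilon<\frac12$ it is NP-hard to distinguish the following two cases of PCUE, even with symmetric gains from $\{0,\frac12,1\}$:*

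1. *the packet can be delivered with energy at most $n^\epsilon$ in at most $n^\epsilon$ slots;*
2. *the packet can be delivered, but every schedule, of any length, uses energy at least $n^{1-\epsilon}$.*

*Hence PCUE is NP-hard to approximate within $n^{1-\epsilon}$ for every $\epsilon>0$, even with no deadline.*

*Proof.* Apply Theorem 3.1 to the circuit of Lemma 4.3 with $\delta=\epsilon/2$. The set of all gates is a certificate, so delivery is always possible. Since $S<n\le5S+1$ and $S$ is large, we have $4S^\delta\le n^\epsilon$ and $2S^{1-\delta}\ge n^{1-\epsilon}$. The ratio between the two cases is at least $n^{1-2\epsilon}$, and $\epsilon$ is arbitrary. ∎

### B. Networks in the plane

In the plane, wires must cross without informing each other. Accumulation allows this. A transmission too weak to inform the wire it passes over can still inform a receiver that has a helper nearby.

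**Theorem 4.2.** *Fix $\alpha>2$ and $\epsilon>0$. PCUE without a deadline is NP-hard to approximate within $n^{1/2-\epsilon}$ for networks in the plane, even when the density is bounded by a constant depending only on $\alpha$. This remains true if the algorithm may use peak power $1.1$ and is compared with the optimum for peak power $1$.*

*Proof.* Let $C$ be a monotone circuit with $S$ gates. We construct a network with $n=\Theta(S^2)$ nodes whose minimum energy is $\Theta(S\mu(C))$ under either peak limit. Lemma 4.3 then gives a gap of $\Omega(S^{1-2\delta})=\Omega(n^{1/2-\delta})$, which proves the theorem. All constants below depend only on $\alpha$.

*Drawing.* Number the gates $1,\dots,S$ and give the wires distinct numbers in $[2S]$. Put gate $g$ at $(3g,0)$, with a vertical *trunk* running up to height $3S+1$.

Wire number $w$, from $g$ to $g'$, leaves the trunk of $g$ at height $S+w$. It runs horizontally to column $3g'-1$ or $3g'+1$, according to which input of $g'$ it is. It then descends to height $0$ and enters $g'$ horizontally. Trunks and wires are called *signal lines*. Apart from these connections, they meet only in right-angle crossings at integer points.

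Add a *supply grid*, consisting of the boundaries of the unit squares centered at the integer points of $[0,3S+1]^2$. Join each input gate to a corner of its square by a straight line. The source lies on the supply grid. The destination lies at height $S$ on the trunk of the output gate.

*Gadgets.* An *antenna of strength $a$* is a marked endpoint of a line. When on, it creates a field $ar^{-\alpha}$ at distance $r$, and fields add. Fix rationals $0<\rho<\sigma<\frac12$ with

$$(1-\sigma)^{-\alpha}\le\tfrac65,\qquad(\rho/\sigma)^\alpha\le\tfrac15.$$

Magnify the drawing by a large integer $R$ and install the following gadgets, each described in local coordinates.

- **Gate.** At an AND or OR gate, the trunk starts at the origin and runs up the $y$-axis. The two incoming wires are cut off at $(\pm1,0)$. They end in antennas of strength $\frac58$ for AND and $\frac54$ for OR.
- **Repeater.** Where a signal line crosses the supply grid, let the signal run in the positive direction along the $x$-axis and the supply line along $x=-\frac12$. Delete the signal line between $(-1,0)$ and the origin. Put an antenna of strength $\frac54$ at $(-1,0)$.
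- **Crossover.** Where two signal lines cross, let one run in the positive direction along the $x$-axis and the other along $x=-\sigma$. Delete the first between $(-1,0)$ and the origin, and put an antenna of strength $\frac12$ at $(-1,0)$. Put a *helper* antenna of strength $\frac34\rho^\alpha$ at $(0,\rho)$. Join it by a straight line to the nearest supply corner in the positive quadrant.

Call the connected components of the resulting drawing *pieces*. Distinct pieces are at distance at least $\rho$. One piece contains the supply grid. Every other piece, called a *signal piece*, has bounded length. It starts at the origin of exactly one gadget, and we call it that gadget's output.

A gadget is *enabled* when its antenna other than the helper is on. For an AND gate both antennas must be on, and for an OR gate at least one.

Gadgets are about $R/2$ or more apart. Within distance $R/5$ of a gadget, the drawing consists only of the lines listed above. In this neighborhood:

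**(a)** If the gadget is enabled and its helper (if any) is on, the field at its origin is at least $\frac54$.

**(b)** On a signal piece, the field from the gadget's antennas on other pieces is at most $\frac34$, unless the piece is the output and the gadget is enabled.

Property (a) follows by adding the fields, and (b) is immediate for a repeater. For a gate, one AND antenna gives at most $\frac58$ on the trunk, and either kind of antenna gives at most $\frac54\,2^{-\alpha}$ on the opposite wire. For a crossover, the helper alone gives at most $\frac34$ on the $x$-axis. The intact line receives at most

$$\tfrac12(1-\sigma)^{-\alpha}+\tfrac34(\rho/\sigma)^\alpha\le\tfrac34.$$

Since $\alpha>2$, the gadgets farther than $R/5$ from any given point create a total field $O(R^{-\alpha})$ there. Fix $R$ so that this is at most $0.05$.

*Nodes.* Magnify again, by a large integer $L$. Place nodes along all lines, including their ends and junctions, with spacing between $\frac12$ and $1$. Replace an antenna of strength $a$ by $\lceil aL^\alpha\rceil$ nodes within distance $\frac12$ of it. These nodes belong to the antenna's piece.

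As $L$ grows, the total gain from such a cluster to a node of another piece is $1+o(1)$ times the antenna's field, uniformly. The nodes outside clusters have density bounded independently of $L$. Their total gain to a node of another piece is therefore $O((\rho L)^{2-\alpha})$.

Fix $L$ so that, at power $1$, three things hold:

- property (a) holds with $1$ in place of $\frac54$;
- property (b) holds with $0.8$ in place of $\frac34$;
- a node receives at most $0.1$ from other pieces, apart from the antennas of the gadget (if any) in whose neighborhood it lies.

The network has $\Theta(S^2)$ nodes and bounded density.

*Lower bound.* Allow peak power $1.1$. Call a piece *reached* once one of its nodes is informed, and regard its antennas as on from then onward. Since $1.1(0.8+0.1)<1$, a signal piece can first be reached only as the output of an enabled gadget. In that slot, the gadget's antennas deliver at least $1-0.11=0.89$. Gains are at most $1$, so they spend at least that much energy. Distinct signal pieces are charged to distinct gadgets.

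Let $Q$ be the set of gates whose trunk is reached at height $S$ of the original drawing. It contains the output gate. Tracing enabled gadgets backward along trunks and wires shows that $Q$ is a certificate. Each gate in $Q$ has reached signal pieces at heights $1,\dots,S$ of its trunk. The energy is therefore at least $0.89\,S\mu(C)$.

*Upper bound.* Take a smallest certificate, its trunks, and the wires between its gates. These are $O(\mu(C))$ lines, each of length $O(S)$.

For each such line, first inform the supply squares around it, together with their helpers and attached inputs. These form a connected set of $O(S)$ nodes, joined to the source by $O(S)$ unit-power hops along the grid. Then inform the lines in topological order, using unit-power hops within pieces and property (a) at gadgets. Each piece costs $O(1)$, so the total is $O(S\mu(C))$. ∎

### C. Target set selection

A related question is how many nodes must hold the packet initially for flooding to reach everyone. Its graph form is *target set selection* [11]. Each vertex of an undirected graph has a threshold and becomes active once that many of its neighbors are active. The task is to find a smallest set of initially active *seeds* that eventually activates all vertices.

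**Theorem 4.3.** *For every $\epsilon>0$, target set selection on $n$ vertices is NP-hard to approximate within $n^{1-\epsilon}$, even with all thresholds in $\{1,2\}$.*

*Proof.* We use the notation of Lemma 4.3. Since any gate may now be seeded, the circuit must have no narrow layer.

Let layer $i$ consist of the tags $\mathcal T_i$ and their blocks. Make $K^{\ell-i}$ copies of layer $i$, arranged in a tree so that each copy of layer $i+1$ feeds $K$ copies of layer $i$. There is one set of inputs, and there are $W$ outputs. By (4), the upper bound in (5) still holds.

Put $W'=W^{1-2/c}$ and let $\Phi$ be a $W'$-expander on $\mathcal T_\ell$ with $\beta=1/c$. Its right side has at most $N^2(W')^{1+1/c}\le W$ elements, which we identify with distinct outputs. In particular $2W'\le W$. Turn each input $z$ into the root of a *feedback tree* of AND gates over the outputs in $\Phi(z)$.

Give AND gates threshold $2$ and OR gates threshold $1$. Replace each wire from $u$ to $v$ by the one-way gadget of [11]. This has new vertices $a,b_1,b_2,e$ and edges $ua$, $ab_1$, $ab_2$, $b_1e$, $b_2e$, $ev$. Vertex $e$ has threshold $2$, and the other three have threshold $1$. The graph has $O(W^{1+2/c})$ vertices.

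A seed inside a wire can be moved to $u$, since $u$ activates the whole wire. So we may assume that all seeds are gates. Then no vertex of a wire becomes active before $u$ does. An unseeded gate is thus activated only through its incoming wires.

If $\varphi$ is satisfiable, at most $W^{6/c}$ inputs activate all the outputs. The feedback trees then activate all the inputs, and hence every vertex.

Suppose $\varphi$ is unsatisfiable and there are $f<W'$ seeds. Activate vertices one at a time, and consider any moment of the process. For a copy $\gamma$ of layer $i$, let $\nu(\gamma)$ be the smaller of $K^i$ and its number of active tags. Let $f(\gamma)$ be the number of its blocks that contain a seed.

If $\gamma'$ feeds $\gamma$, the argument for (6), applied to the blocks without seeds, gives

$$\nu(\gamma')\ge K\big(\nu(\gamma)-f(\gamma)\big).$$

Averaging over the $K$ copies fed by $\gamma'$ gives $\nu(\gamma')\ge\sum_\gamma(\nu(\gamma)-f(\gamma))$. Summing over the tree of copies shows that the number of active outputs is at most the number of active inputs plus the number of seeded blocks.

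Let $A$ be the set of active inputs whose feedback trees contain no seed. Then at most $f+|A|$ outputs are active, and they include all of $\Phi(A)$. Whenever $|A|\le W'$, (2) gives $2|A|\le f+|A|$, so $|A|\le f<W'$. Since $A$ starts empty and grows one element at a time, $|A|\le f$ throughout. At most $2f<W$ outputs ever become active, so the seeds fail.

The gap is at least $W^{1-8/c}$, which exceeds $n^{1-\epsilon}$ when $c$ is large enough. ∎

## V. Performance Bounds

We now derive bounds on $OPT$ that are computable in polynomial time and differ by a factor of $n-1$. The gains are arbitrary nonnegative rationals, and the deadline is arbitrary.

### A. An Analytical Lower Bound

For a set $A$ of nodes and $j\notin A$, the least energy with which $A$ can inform $j$ in one slot is

$$w(A,j)=\min\Big\{\sum_{i\in A}p_i:\ \sum_{i\in A}h_{ij}p_i\ge1,\ \ 0\le p_i\le1\Big\}.\tag{7}$$

It is computed by raising the powers to their limits in decreasing order of gain, and is infinite if the threshold cannot be met.

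For a budget $\lambda\ge0$, put $A_0(\lambda)=\{s\}$ and

$$A_t(\lambda)=A_{t-1}(\lambda)\cup\{j\notin A_{t-1}(\lambda):\ w(A_{t-1}(\lambda),j)\le\lambda\}.$$

Let $LB(T)$ be the least $\lambda$ for which $d\in A_T(\lambda)$.

Enlarging $A$ cannot increase $w(A,j)$, and no slot of an optimal schedule costs more than $OPT$. By induction on $t$, every node that this schedule informs by the end of slot $t$ belongs to $A_t(OPT)$. Hence

$$LB(T)\le OPT.\tag{8}$$

To compute $LB(T)$, start with $\lambda=0$. While $d\notin A_T(\lambda)$, raise $\lambda$ to the least value of $w(A_{t-1}(\lambda),j)$ over $t\le T$ and $j\notin A_t(\lambda)$. If this value is infinite, the instance is infeasible.

No set changes below the new value, and at least one set grows at it. The sets never shrink as $\lambda$ increases, so there are at most $nT$ increases.

### B. An Analytical Upper Bound

Take $\lambda=LB(T)$. For each $j\in A_t\setminus A_{t-1}$, choose an optimal power vector for $w(A_{t-1},j)$. In slot $t$, use the coordinatewise maximum of these vectors. This respects the peak limit and informs all of $A_t$.

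Each node other than $s$ contributes at most one vector, of cost at most $\lambda$. The energy $UB(T)$ of this schedule therefore satisfies

$$OPT\le UB(T)\le(n-1)\,LB(T).\tag{9}$$

Combining (8) and (9) gives the following counterpart to Theorem 4.1.

**Theorem 5.1.** *A polynomial-time algorithm decides whether an instance of PCUE is feasible. If it is, the algorithm returns a schedule that meets the deadline and the peak limit and uses energy at most $(n-1)\,OPT$.*

## VI. A Polynomial-time Algorithm for the Plane

In the plane, a cheap schedule cannot travel far from the source. This gives an algorithm that matches the second statement of Theorem 4.2.

**Theorem 6.1.** *Fix $\alpha>2$, $\eta>0$ and a bound on the density. For feasible instances in the plane without a deadline, a polynomial-time algorithm finds a schedule with peak power $1+\eta$ and energy $O(\sqrt n)\,OPT$. Here $OPT$ is the optimum for peak power $1$.*

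*Proof.* Bounded density and $\alpha>2$ give constants $M$ and $r_0$ with two properties. The sum of the gains at any node is at most $M$. The part of that sum due to nodes farther than $r_0$ is at most $\eta/(1+\eta)$.

The algorithm maintains a set $A$ of informed nodes, initially $\{s\}$. Call $j\notin A$ *ready* if the nodes of $A$ within distance $r_0$ of $j$ can inform it by transmitting at power $1+\eta$. In each slot, the algorithm informs the ready node closest to $s$ and adds it to $A$. It stops when $d\in A$. Each slot costs $O(1)$.

An optimal schedule produces total received power at most $M\cdot OPT$. It therefore informs at most $M\cdot OPT$ nodes besides $s$. Each of them receives at least $1/(1+\eta)$ from previously informed nodes within distance $r_0$. So they all lie in the disk of radius $r_0M\cdot OPT$ around $s$.

While $d\notin A$, the earliest node informed by the optimal schedule that is not in $A$ is ready. The algorithm therefore reaches $d$ and adds only nodes of this disk. Gains are at most $1$, so $OPT\ge1$, and the disk contains $O(OPT^2)$ nodes. The energy used is

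$$O\big(\min\{n,OPT^2\}\big)=O(\sqrt n)\,OPT.\qquad∎$$

## VII. Conclusion

A common peak power limit turns memoryless cooperative unicast from a shortest-path problem into one whose optimal approximation exponent is $1$, unless $P=NP$. The hardness requires neither interference nor a deadline. Polynomial hardness persists in the plane, where the exponent is exactly $1/2$ for bounded density, no deadline and a 10% allowance on peak power.

For networks in the plane with the peak limit enforced exactly, our results leave the exponent between $1/2$ and $1$. The reductions also do not cover constant deadlines, or receivers that accumulate energy across slots.
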